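# Can Graph Neural Networks Beat Half of Bellman-Ford?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can find a shortest path with $k$ edges in $\lceil k/2\rceil$ iterations, by running Bellman-Ford from both ends. It is not clear that it needs so many. Reasoning networks connect every pair of objects, exchange real numbers, and may align with any algorithm. In this paper, we show that one half is optimal. For $n$ objects and width $w\ge 2$, the least number of iterations that solves the task is exactly $\lceil k/2\rceil$, for all $k$ up to order $\sqrt{n/w}$ with positive costs, and up to order $n/w$ with signed costs. Both ranges are optimal up to constant factors. The lower bound allows infinite precision, arbitrary continuous modules, sum, max and attention aggregation, and unlimited global computation between iterations. For ReLU modules, we also bound the error from below, independently of the size of the weights.

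## 1 Introduction

Graph neural networks are a standard model for learning algorithms, and shortest paths is their standard test (Veličković et al., 2020). The usual explanation of their success is *algorithmic alignment* (Xu et al., 2020): with simple functions in place of its modules, a GNN becomes the Bellman-Ford algorithm. Later work has formalized this correspondence (Dudzik & Veličković, 2022) and derived extrapolation guarantees from it (Nerem et al., 2025; Wittig et al., 2026).

One experiment of Xu et al. shows that a network can be faster than the algorithm it was meant to imitate. On their monster trainer task, Bellman-Ford takes seven iterations, yet a GNN succeeds with four. They account for this with a second alignment, which searches from the source and the target at once.

This invites a further question. *Is there a third alignment that is faster still?* The usual arguments do not exclude one. The graph is complete, so every object hears from all others in one iteration. Messages are real numbers, so we cannot count bits. The modules need not perform relaxations at all.

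We show that the answer is no, until the path is polynomially long in the number of objects, and we locate the length at which the answer changes (Table 1). In particular, for fixed $k$, width two suffices with $\lceil k/2\rceil$ iterations, while saving a single iteration requires width $\Omega(n)$.

| Costs | Exactly $\lceil k/2\rceil$ iterations if | Iterations for every $k$ |
|---|---|---|
| positive, directed or symmetric | $n\ge 250\,wk^2$ | $\Theta(\min\{k,\sqrt{n/w}\})$ |
| signed, no negative cycle | $n\ge 500\,wk$ | $\Theta(\min\{k,n/w\})$ |

Table 1: **Iterations needed for shortest paths with at most $k$ edges**, for $2\le w\le n$.

The idea that Bellman-Ford is hard to improve has a history. Loukas (2020) proves depth-width tradeoffs for GNNs from bounded precision and bottlenecks in the graph. Sanford et al. (2024) give conditional logarithmic depth bounds for transformers. Other bounds restrict the algorithm to relaxations (Eppstein, 2023), possibly guided by comparisons (Atalig et al., 2024).

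The closest result is by Guruswami & Onak (2016). They show that a streaming algorithm needs $k/2$ passes to test whether a distance is at most $k$. This holds for even $k=O(\log n/\log\log n)$ and about $n^{1/k}$ bits per node. Chen et al. (2021) allow almost linear space per node, for $o(\sqrt{\log n})$ passes. Polynomial pass bounds are known when each cost arrives in several pieces (Mehrotra et al., 2020), whereas a GNN sees each cost whole. See Hoppenworth et al. (2026) for recent streaming algorithms. We obtain the exact constant for polynomially large $k$, with up to linear width and no bound on precision. In exchange, we treat deterministic networks and real costs, while the bounds of Guruswami & Onak and Chen et al. cover randomized algorithms and unweighted graphs.

Our proof borrows several ideas. Hiding an instance behind a potential comes from Atalig et al. (2024). Counting dimensions of real messages goes back to Abelson (1980), who assumed differentiability. Nisan (2021) uses an adversary to bound rounds of demand queries, which resemble max aggregation. To handle modules that are merely continuous, we combine a theorem of Banakh et al. (2019) on sums of curves with the exchange argument of Edmonds (1965).

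## 2 Preliminaries

Let $S=\{1,\dots,n\}$ be the objects, with source $s=1$ and target $t=n$. An *instance* assigns a real cost $c(u,v)$ to each ordered pair of distinct objects and has no negative cycle. The answer $\mathrm{dist}(c)$ is the least cost of a path from $s$ to $t$. Vector norms are maximum norms.

**Graph neural networks.** A GNN of *width* $w$ aggregates $w$ numbers at each node in each iteration. We call each of these aggregations a *channel*. The *history* $H_r\in\mathbb R^{nwr}$ lists all values aggregated in the first $r$ iterations. In iteration $r+1$, a channel at node $u$ computes, for each $v\ne u$, a score and a message

$$\sigma_v\big(H_r;\,c(u,v),c(v,u)\big),\qquad \phi_v\big(H_r;\,c(u,v),c(v,u)\big).$$

It then outputs

$$h=\sum_{v\ne u}\alpha_v\,\phi_v. \tag{2.1}$$

The coefficients $\alpha_v$ may depend on $H_r$ and on the ordering of the scores, including ties. All these functions may differ between nodes, channels and iterations. After $K$ iterations, the answer is an arbitrary function of $H_K$.

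**Regularity.** We make one assumption. For each fixed history, the restriction of each score and message to any line in $\mathbb R^2$ is continuous on a dense open subset of that line. Continuous functions qualify, as do thresholding and rounding a cost. Nothing is assumed about the dependence on the history.

Some such assumption is necessary. If $\psi$ maps $S\times\mathbb R$ injectively into a set of reals that is linearly independent over $\mathbb Q$, then the single sum $\sum_v\psi(v,c(u,v))$ determines all costs out of $u$.

**Examples.** Eqn. 2.1 includes sum, mean, min, max, median and hard attention. Each coordinate of softmax attention is a quotient of two channels. Node states are functions of the history, so node identifiers, skip connections, normalization and virtual nodes are free. Thus the model contains the GNN of Xu et al., with the costs of each pair supplied to its message module.

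## 3 Theoretical Results: Alignment Depth

Algorithmic alignment asks that some module functions make the network compute the task exactly, and that these functions be easy to learn. We study the first requirement. A lower bound for it rules out alignment at every sample complexity.

**Definition 3.1. (Alignment depth).** Let $D^{\pm}(n,w,k)$ be the least number of iterations with which a GNN of width $w$ outputs $\mathrm{dist}(c)$ on every instance that has a shortest path with at most $k$ edges. Define $D^{+}(n,w,k)$ in the same way for instances with positive costs.

### 3.1 Half of Bellman-Ford Is Optimal

The two-sided algorithm of Xu et al. handles $2K$ edges in $K$ iterations. Our main theorem, proved in Appendix A, shows that no network handles one edge more.

**Theorem 3.2. (One more edge is too many).** *Consider a GNN of width $w$ with $K\ge1$ iterations, in either of two settings.*

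**a) Positive costs.** *$n\ge1000\,wK^2$, and costs are symmetric and lie in $[1,2n]$.*

**b) Signed costs.** *$n\ge 1000\,wK$, costs lie in $[-1,1]$, and all cycles have positive cost.*

*Then there are three instances with the same history $H_K$, each with a unique shortest path. In the first two, this path has $2K+1$ edges, and the distances differ. In the third, it has $2K+2$ edges.*

The third instance shows that the difficulty does not come from asking for a real number. The network cannot even tell how many edges the shortest path has.

The proof starts from costs $c(u,v)=\pi(v)-\pi(u)$, under which all paths tie. Since the potential $\pi$ is unknown and can still be varied, any two edges look unrelated, and a comparison cannot detect the ties. An adversary slightly lengthens a few edges and uses them as a *buffer*. Any small change in the other costs can be cancelled, in every channel at once, by a change in the buffer. The main step shows that $3nw$ new buffer edges per iteration suffice, however complicated the modules are. Meanwhile, the adversary concedes one edge at each end of the path.

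### 3.2 Longer Paths Allow Faster Algorithms

The conditions on $n$ cannot be weakened by more than constant factors.

**Proposition 3.3.** *Let $w\ge2$. Both alignment depths are at most $\lceil k/2\rceil$. Moreover, $D^+\le 2\sqrt{n/w}+3$ and $D^\pm\le\lceil n/w\rceil$.*

The first bound is due to Xu et al. The second reads a sparse set of edges and then runs Bellman-Ford, as Nanongkai (2014) does for undirected graphs. The last two bounds use global computation on the history, and the second also packs many integers into one real number. They mark the limits of the model and are not practical architectures.

**Corollary 3.4. (Alignment depth of shortest paths).** *For $2\le w\le n$ and $1\le k<n$,*

$$D^+=\Theta\big(\min\{k,\sqrt{n/w}\}\big),\qquad D^\pm=\Theta\big(\min\{k,n/w\}\big).$$

*Moreover, $D^+=\lceil k/2\rceil$ if $n\ge250\,wk^2$, and $D^\pm=\lceil k/2\rceil$ if $n\ge500\,wk$. The statements on $D^+$ also hold when costs are required to be symmetric.*

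## 4 Predicting What Shallow Networks Get Wrong

### 4.1 Networks with ReLU Modules

Theorem 3.2 gives no size for the error. In its generality it cannot, since one channel can report all costs at a node to any fixed precision (Appendix B). For modules of bounded complexity, we get an explicit bound.

Say that a function has *at most $p$ pieces* if, on every line, it is affine on each interval left by removing at most $p-1$ points. A ReLU MLP with $L$ hidden layers of $W$ units has at most $(W+1)^L$ pieces.

**Theorem 4.1. (Error of piecewise affine modules).** *Suppose that, for every history, each score and message has at most $p$ pieces. Let $n\ge1000\,wK^3$ in setting a), or $n\ge1000\,wK^2$ in setting b). Then the GNN has error at least $(np)^{-16K}$ on an instance whose unique shortest path has $2K+1$ edges.*

For fixed $k$, and MLP modules of fixed depth and polynomial size, the error is therefore at least inverse polynomial in $n$. This holds up to linear width and for weights of any magnitude.

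### 4.2 Designing Shallower Networks

Global pooling does not remove the obstacle. The proof of Theorem 3.2 never uses that the pairs feeding a channel share a node. Hence it also applies to $nw$ channels that each aggregate over all pairs.

Combining edges with each other does remove it. A network with a state for each pair and the update $d(u,v)\leftarrow\min_z\{d(u,z)+d(z,v)\}$ needs only $\lceil\log_2k\rceil$ updates. In the ranges of Table 1, such a network is exponentially shallower than every GNN of the form (2.1).

## 5 Conclusion

We have determined how many iterations a fully connected GNN needs to compute shortest paths exactly. Searching from both ends is optimal up to a threshold, which is of order $\sqrt{n/w}$ for positive costs and $n/w$ for signed costs.

Our results concern worst-case instances with unrestricted pair costs. They do not explain the monster trainer experiment itself, where the width exceeds the number of objects and the costs come from a few features per object. We leave open the cases of such structured costs and of randomized networks that may err with small probability.

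## A Proof of Theorem 3.2

We first describe a game on a tournament and show how to win it. We then turn each iteration of the GNN into a move of the opponent.

### A.1 Instances and a Game

Split $S$ into consecutive intervals $S_1,S_2,S_3$, each of size at least $\lfloor n/3\rfloor$. We define a tournament $(S,E)$, a potential $\pi^0\in\mathbb R^S$, and costs $c[x]$ for each $x\in\mathbb R^E$.

**Setting a).** Let $E=\{(u,v):u<v\}$ and $\pi^0(v)=2v$. For $e=(u,v)\in E$, set $c(u,v)=c(v,u)=x_e$.

**Setting b).** Direct all edges from $S_i$ to $S_j$ for $i<j$. Arrange each $S_i$ on a circle, and let each node point to the next $\lfloor(|S_i|-1)/2\rfloor$ nodes. Direct the remaining pairs arbitrarily. Let $\pi^0=0$. For $e=(u,v)\in E$, set $c(u,v)=x_e$ and $c(v,u)=1$.

Write $\nabla_e\pi=\pi(v)-\pi(u)$ for $e=(u,v)$. The *slack* of an ordered pair is $c(u,v)-\pi(v)+\pi(u)$. The cost of an $s$–$t$ path is its total slack plus $\pi(t)-\pi(s)$. We always keep

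$$\|\pi-\pi^0\|<\tfrac14,\qquad\|x-\nabla\pi^0\|<\tfrac12. \tag{A.1}$$

Then the costs lie in the stated ranges, and every ordered pair outside $E$ has slack at least $1/2$.

**The game.** Initially all edges of $E$ are *live*, and two tokens stand at $a=s$ and $b=t$. Each of $K$ rounds has two steps.

1. The opponent deletes at most $3nw$ live edges, none incident to $a$ or $b$.
2. The player chooses live edges $(a,a')$ and $(b',b)$, with $a,a',b',b$ distinct. These become *path edges*. The nodes $a,b$ retire, all their edges cease to be live, and the tokens move to $a',b'$.

The player wins if, at the end, $(a,b)$, $(a,z)$ and $(z,b)$ are live for some $z$.

**Lemma A.1.** *The player has a winning strategy in both settings.*

*Proof.* Let $\Delta=60wK$. Call a node *damaged* once the opponent has deleted at least $\Delta$ of its edges. At most $6nwK/\Delta=n/10$ nodes are ever damaged. In the first $K-1$ rounds, move $a$ to an undamaged node of $S_1$ and $b$ to an undamaged node of $S_3$. A node holding a token loses no edges to the opponent, so it stays undamaged. We check that these moves exist, and that $a$ has at least $n/10$ live out-neighbors in $S_1$ in the last round. The argument for $b$ is symmetric.

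In setting a), always choose the smallest undamaged live out-neighbor. Every node that is skipped is either damaged or one of fewer than $\Delta$ nodes whose edge from $a$ was deleted. No node is skipped twice. By induction, the $i$-th move exists and ends at $a\le1+i\Delta+n/10$. Since $K\Delta\le0.06n$, the number of live out-neighbors in $S_1$ in the last round is at least $|S_1|-1-K\Delta-n/10\ge n/10$.

In setting b), the number of live out-neighbors of $a$ in $S_1$ is always at least

$$\frac{|S_1|-2}{2}-\Delta-K\ \ge\ \frac n6-\frac43-0.061n\ >\ \frac n{10}.$$

In particular, one of them is undamaged.

In the last round, choose independently and uniformly a live out-neighbor $a'\in S_1$ of $a$, a node $z\in S_2$, and a live in-neighbor $b'\in S_3$ of $b$. A given deleted edge is one of $(a',b'),(a',z),(z,b')$ with probability at most $100/n^2$. The failure probability is at most $300wK/n<1$, so some choice wins. ∎

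**Lemma A.2.** *Suppose the player has won. Let $\pi$ and $0<\delta<1/6$ be given. Suppose that for every assignment of slacks in $[0,3\delta]$ to the live edges, some $x$ satisfying (A.1) has these slacks, slack $0$ on the path edges, and slack above $3\delta$ on the rest of $E$. If all these $c[x]$ have the same history, then the three instances of Theorem 3.2 exist, and the first two distances differ by $\delta$.*

*Proof.* Give all live edges slack $3\delta$, with the following exceptions. In the first instance, $(a,b)$ has slack $\delta$. In the second, it has slack $2\delta$. In the third, $(a,z)$ and $(z,b)$ have slack $\delta$.

In each instance, the pairs with slack below $3\delta$ form a single $s$–$t$ path, whose total slack is at most $2\delta$. All slacks are nonnegative, so this is the unique shortest path. The pairs with slack zero contain no cycle, so all cycles have positive cost. ∎

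### A.2 Sums of Curves

For a continuous curve $G_e:I_e\to\mathbb R^m$ on an open interval, let $V_e$ be the span of its *chords* $G_e(x)-G_e(x')$. Call the curve *steady* if its chords on every open subinterval still span $V_e$. Every open interval contains one on which the curve is steady: take a subinterval whose span has least dimension.

Consider steady curves whose spaces $V_e$ lie in a subspace $V$. For a set $B$ of indices, write

$$I_B=\prod_{e\in B}I_e,\qquad G_B(x)=\sum_{e\in B}G_e(x_e),\qquad Y(B)=G_B(I_B).$$

The set $Y(B)$ lies in a coset of $V$. Interiors are always taken within such cosets, and $O(B)$ denotes the interior of $Y(B)$. Call $B$ *spanning* if one can choose a vector from each $V_e$, $e\in B$, so that the chosen vectors span $V$.

We use Theorem 4 of Banakh et al. (2019): *if $C_1,\dots,C_d\subset\mathbb R^d$ are compact connected sets, $C_i$ contains $0$ and $v_i$, and $v_1,\dots,v_d$ are linearly independent, then $C_1+\dots+C_d$ has nonempty interior.*

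**Lemma A.3.** *If $B$ is spanning, then $G_B$ maps every nonempty open subset of $I_B$ onto a set with nonempty interior. If $B$ is the disjoint union of spanning sets $B_1,B_2,B_3$, then for each $j$,*

$$O(B_1)+O(B_2)+O(B_3)=O(B_j)+Y(B\setminus B_j). \tag{A.2}$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, take an open box inside the given set. Choose a basis of $V$ with at most one vector from each $V_e$. By steadiness, each basis vector is a linear combination of chords within the box. Since the determinant is multilinear, some choice of one such chord for each basis vector is again a basis. Apply the cited theorem to translates of the corresponding arcs, holding the other coordinates fixed. This proves the first claim.

It follows by continuity that $O(B_i)$ is dense in $Y(B_i)$. Hence $O+O(B_i)=O+Y(B_i)$ for every open subset $O$ of a coset of $V$. Applying this twice gives (A.2). ∎

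### A.3 Exchanging Buffer Edges

The next lemma is the augmentation argument of Edmonds (1965). We prove it because we need its intermediate steps.

**Lemma A.4.** *Let $(g_e)$ be a finite family of vectors, with three disjoint linearly independent subfamilies called blocks. A move puts an outside element into a block, or transfers an element between blocks. There is a sequence of moves, none of which shrinks the span of a block, with the following outcome. The final blocks are linearly independent, and there is a subspace $W$ that contains all vectors left outside and has a basis in each block.*

*Proof.* Among the triples of independent blocks reachable by such moves, take $B_1,B_2,B_3$ with the largest union. Draw an arc $e\to f$ if, for some $j$, we have $e\notin B_j$ and $f\in B_j$, the vector $g_e$ lies in $\operatorname{span}B_j$, and $g_f$ occurs in its expansion. Let $R$ consist of the outside elements and everything reachable from them.

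Suppose $g_e\in\operatorname{span}B_j$ for all $e\in R$ and all $j$. Then each $R\cap B_j$ is a basis of $W=\operatorname{span}R$, and we are done.

Otherwise, take a shortest path $e_0\to\dots\to e_l$ from an outside element to an element with $g_{e_l}\notin\operatorname{span}B_j$ for some $j$. Put $e_0$ into the block of $e_1$, transfer $e_1$ to the block of $e_2$, and so on. Finally, move $e_l$ to $B_j$.

We claim that each replacement of $e_i$ by $e_{i-1}$ preserves the span. Let $B$ be the original block of $e_i$, and let $\Lambda=\operatorname{span}(B\setminus\{e_i\})$. An element $e_h$ that entered this block earlier has its vector in $\Lambda$, since otherwise the arc $e_h\to e_i$ would shorten the path. By induction, just before $e_{i-1}$ enters, the block therefore consists of $e_i$ and a basis of $\Lambda$. Since $g_{e_{i-1}}\in\operatorname{span}B\setminus\Lambda$, the claim follows.

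The last move enlarges the span of $B_j$. We obtain independent blocks with a larger union, a contradiction. ∎

### A.4 The State of the Adversary

After $r$ iterations, the adversary holds a position of the game after $r$ rounds, and the following data.

- A partition of the non-live edges into *frozen* edges and a *buffer* $B=B_1\sqcup B_2\sqcup B_3$. Path edges are frozen.
- A set $I_e$ for each edge. It is a single point if $e$ is frozen, and an open interval otherwise.
- Continuous maps $G_e:I_e\to\mathbb R^{nwr}$, steady for unfrozen $e$. Let $V$ be the sum of the spaces $V_e$ over unfrozen edges.
- A potential $\pi$ and a vector $\tau\in\mathbb R^{nwr}$.

Give each live edge the value $x_e=\nabla_e\pi$, and each frozen edge its only value. Define the *residual* $y=\tau-\sum_{e\notin B}G_e(x_e)$. We maintain four invariants.

**(I1)** If $x\in I_E$ and $G_E(x)=\tau$, then $c[x]$ has history $H_r=\tau$.

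**(I2)** We have $\nabla_e\pi\in I_e$ on live and path edges, and $\nabla_e\pi<\inf I_e$ on all other edges. Eqn. A.1 holds for $\pi$ and all $x\in I_E$.

**(I3)** Each $B_j$ is spanning. Between iterations, also $|B_j|=\dim V$.

**(I4)** $y\in O(B_1)+O(B_2)+O(B_3)$.

For $r=0$, take $\pi=\pi^0$, the intervals given by (A.1), and an empty buffer.

We use two facts repeatedly. First, (I4) survives small changes in the values of live edges, since these move $y$ continuously within its coset. Second, by (A.2), it suffices to check that $y\in O(B_j)+Y(B\setminus B_j)$ for one $j$.

**Lemma A.5.** *Let $e,f$ be distinct unfrozen edges, and let $U\subset I_e\times I_f$ be dense and open. By changing $\pi$ and shrinking $I_e$ and $I_f$, we can achieve $I_e\times I_f\subset U$ and keep the invariants. The same holds for a single edge.*

*Proof.* Choose a block $B_j$ that contains neither edge. Let $\pi$ vary in the affine space where the path edges have slack zero. Its values on unretired nodes are free coordinates on this space. Let the values on $B\setminus B_j$ vary in their intervals. The conditions (I2) and

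$$\tau-\sum_{e'\notin B_j}G_{e'}(x_{e'})\in O(B_j)$$

define an open set of these parameters. It is nonempty by (I4).

The map from the parameters to $(x_e,x_f)$ is affine of rank two. Indeed, buffer values are coordinates, and two distinct live edges give linearly independent differences of free coordinates of $\pi$. So the map is open, and some admissible parameter is sent into $U$. Adopt its potential, and shrink $I_e$ and $I_f$ around its image.

Steadiness preserves $V$ and (I3). The set $O(B_j)$ is unchanged, so (I4) holds. Shrinking intervals preserves (I1). ∎

### A.5 One Iteration

**Step 1: Make the new channels additive.** Fix the history at $\tau$. Each score and message of iteration $r+1$ is then a function of a single $x_e$, continuous on a dense open set. By finitely many applications of Lemma A.5, make each of them continuous on $I_e$.

The sign of a continuous function is locally constant on a dense open set. Applying the lemma to the difference of each two scores in a channel, we make all orderings constant on $I_E$. The coefficients in (2.1) are now constants. So on $\{x\in I_E:G_E(x)=\tau\}$, the $nw$ new values equal $\sum_e\Phi_e(x_e)$, for continuous maps $\Phi_e:I_e\to\mathbb R^{nw}$.

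Put $G'_e=(G_e,\Phi_e)$. Apply the lemma again to make each unfrozen $G'_e$ steady. Its chord space $V'_e$ projects onto $V_e$.

**Step 2: Choose the opponent's move.** Consider the buffer edges, together with the live edges not incident to $a$ or $b$. For these edges choose $g_e\in V'_e$ *generically*. This means that every subfamily, and the projection of every subfamily to $V$, has the largest rank possible over all choices. Each of these finitely many conditions is open and dense, so such a choice exists.

By (I3), each block projects to a basis of $V$, and so is independent. Lemma A.4 gives a sequence of moves, final blocks $B_j^*$, and a subspace $W$ with bases $B'_j\subset B^*_j$. The block $B_j^*$ is independent in $V\oplus\mathbb R^{nw}$, so

$$|B_j^*|\le\dim V+nw=|B_j|+nw.$$

Hence the moves take at most $3nw$ live edges into the buffer. These are the opponent's deletions. We carry out the moves in Step 3.

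Let $e$ be an edge of the family that is left outside the blocks or belongs to some $B'_j$. We claim that

$$V'_e\subset W. \tag{A.3}$$

Some basis $B'_i$ omits $e$, and $g_e\in W$. If (A.3) failed, another choice of $g_e$ would raise the rank of $B'_i\cup\{e\}$. This contradicts genericity.

**Step 3: Play the round.** Let the player respond by Lemma A.1. Freeze the two new path edges at $\nabla_e\pi$. Freeze every other live edge at the two retiring nodes slightly above $\nabla_e\pi$. The blocks still span $V$, and all invariants survive.

Now carry out the moves of Step 2 in order. Just before a live edge enters the buffer, raise its value slightly and shrink $I_e$ around the new value, so that $\inf I_e>\nabla_e\pi$. No move shrinks the span of the vectors $g_e$ in a block. Projecting to $V$, we see that all blocks remain spanning for the old curves $G_e$.

Each move also leaves some block $B_j$ untouched, and so preserves the condition $y\in O(B_j)+Y(B\setminus B_j)$. Indeed, a transfer changes neither side. An entering edge adds $G_e(x_e)$ to the left side and $G_e(I_e)$ to the right. Thus (I4) holds for the blocks $B_j^*$ and the old curves.

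**Step 4: Fix the new history.** By (I4), the set

$$U=\{x\in I_{B_1^*}:\ y-G_{B_1^*}(x)\in O(B_2^*)+O(B_3^*)\}$$

is nonempty and open. Fix the coordinates in $B_1^*\setminus B'_1$ so that the resulting slice of $U$ is nonempty. By (A.3), Lemma A.3 applies to the curves $G'_e$, $e\in B'_1$, and the space $W$. So the slice has a point whose image under $G'_{B'_1}$ is interior to $G'_{B'_1}(I_{B'_1})$.

By the definition of $U$, this point extends to some $x\in I_E$ with $G_E(x)=\tau$ and with $x_e=\nabla_e\pi$ on live edges. Freeze the edges of each $B_j^*\setminus B'_j$ at their values in $x$. The new state has curves $G'_e$, blocks $B'_j$, and $\tau'=G'_E(x)$.

Invariant (I1) follows from Step 1, and (I2) is inherited. By (A.3), the new space $V$ is $W$, which gives (I3). The choice of $x$ on $B'_1$ gives (I4), by (A.2) with $j=1$.

**End of the proof.** After $K$ iterations the player has won. By (I4), every sufficiently small change of the live values can be completed, through the buffer, to some $x\in I_E$ with $G_E(x)=\tau$. By (I1), all these instances have the same history. By (I2), the slacks of edges that are neither live nor path edges are bounded below by a positive constant. Lemma A.2 therefore applies for small $\delta$. ∎

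## B Proof of Proposition 3.3

Two min channels compute, after $r$ iterations, the least costs of walks with at most $r$ edges from $s$ to each $u$ and from each $u$ to $t$. Minimizing their sum over $u$ handles $2r$ edges. This gives the bound $\lceil k/2\rceil$.

A channel can also read one cost. Hence $\lceil n/w\rceil$ iterations put the whole instance into the history.

Now let the costs be positive. The first iteration finds the least cost $\mu$. Let $\eta=\mu/n$, and let $\lambda_v$ be the logarithm of the $v$-th prime. In the second iteration, node $u$ aggregates $\sum_v\lambda_v\lfloor c(u,v)/\eta\rfloor$. By unique factorization, the history now determines the rounded costs $\eta\lfloor c/\eta\rfloor$.

Let $d$ and $\hat d$ be the distances from $s$ under the true and rounded costs. Then $d-\mu<\hat d\le d$. Along a shortest path, $d$ grows by at least $\mu$ per edge, so $\hat d$ strictly increases. Sort the nodes by $\hat d$. Every shortest path moves forward in this order.

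Put $q=w\lceil\sqrt{n/w}\rceil$, and call an edge *short* if it moves forward by at most $q$ positions. Read all short edges in $q/w$ iterations. A shortest path has at most $n/q$ other edges.

Start from the least costs of reaching each node by short edges. In each further iteration, relax all edges with a min channel, and then extend the results along short edges, which needs only the history. After $i$ such iterations, each value is the cost of a walk from $s$, and is at most the cost of every such walk with at most $i$ edges that are not short. So $\lfloor n/q\rfloor$ further iterations suffice. The total is at most $2+q/w+n/q\le2\sqrt{n/w}+3$. ∎

## C Proof of Corollary 3.4

The upper bounds are Proposition 3.3. For positive costs, let

$$K=\min\Big\{\lceil k/2\rceil-1,\ \big\lfloor\sqrt{n/(1000w)}\big\rfloor\Big\}.$$

Then $2K+1\le k$. If $K\ge1$, Theorem 3.2 shows that $K$ iterations do not suffice, even for symmetric costs. If $K=0$, the network sees no costs. Hence $D^+\ge K+1$. When $n\ge250wk^2$, the first term attains the minimum, so $D^+=\lceil k/2\rceil$. For signed costs, replace the second term by $\lfloor n/(1000w)\rfloor$. ∎

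## D Proof of Theorem 4.1

We play the game of Appendix A with $wK$ in place of $w$. This lets us choose a new buffer in every iteration. After $r$ iterations we hold a potential $\pi$, a point $x\in\mathbb R^E$, a radius $\varepsilon>0$, and a matrix $A$ with $nwr$ rows and one column per edge. Let

$$T=\{\xi\in\mathbb R^E: A\xi=0,\ \xi_e=0\text{ on path edges}\}.$$

We maintain three invariants.

**(J1)** The instances $c[x+\xi]$ with $\xi\in T$ and $\|\xi\|\le\varepsilon$ have the same history.

**(J2)** Live and path edges have slack $0$. All other edges have slack at least $\varepsilon$.

**(J3)** There are three disjoint blocks of edges that are neither live nor path edges. For each block, every live column of $A$ is a combination of the columns of that block with coefficients in $[-1,1]$.

Initially $\pi=\pi^0$, $x=\nabla\pi^0$, $\varepsilon=1/10$, and the blocks are empty. By (J3), the effect on $A\xi$ of changing each live coordinate by at most $\theta$ can be cancelled on any one block, by changes of at most $n^2\theta/2$.

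**Two coordinates can be moved without breaking ties.** Call a pair $(\zeta,\rho)\in T\times\mathbb R^S$ *admissible* if $\zeta_e=\nabla_e\rho$ on live and path edges. We claim that for every $\xi\in T$ and edges $e,f$, there is an admissible pair with

$$\zeta_e=\xi_e,\qquad\zeta_f=\xi_f,\qquad\|\rho\|\le\|\xi\|,\qquad\|\zeta\|\le2n^2\|\xi\|. \tag{D.1}$$

Choose $\rho$ on the unretired nodes so that $\nabla\rho$ matches $\xi$ on whichever of $e,f$ are live. These edges form at most two disjoint stars, so we can arrange $\|\rho\|\le\|\xi\|$. Extend $\rho$ to be constant along each of the two paths. Replace the live coordinates of $\xi$ by those of $\nabla\rho$, which changes each by at most $3\|\xi\|$. Cancel this change on a block that avoids $e$ and $f$. The result $\zeta$ satisfies (D.1).

**Moving away from breakpoints.** Fix the history. For the next iteration, list the following affine functions of $x$:

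- $x_e-\beta$, for each breakpoint $\beta$ of a score or message on edge $e$;
- the differences between pieces of two scores in the same channel, where values at breakpoints count as constant pieces.

Each channel contributes at most $3n^2p^2$ functions, so there are at most $N=n^4p^2$ in total. Each function $f_i$ depends on at most two coordinates. Let $\ell_i$ be its linear part, and put

$$\gamma_i=\max\{\ell_i(\xi):\xi\in T,\ \|\xi\|\le1\}.$$

If $\gamma_i=0$, then $f_i$ is constant on $x+T$, and we discard it. Otherwise, (D.1) gives an admissible pair $(\zeta^i,\rho^i)$, with both norms at most $\varepsilon/8$, such that $\ell_i(\zeta^i)\ge\varepsilon\gamma_i/(16n^2)$.

Add $\frac1N\sum_i t_i(\zeta^i,\rho^i)$ to $(x,\pi)$, where the $t_i$ are independent and uniform in $[-1,1]$. Given all variables except $t_i$, the value $f_i(x)$ is uniform on an interval of length $2\ell_i(\zeta^i)/N$. So $|f_i(x)|<\ell_i(\zeta^i)/(2N^2)$ has probability at most $1/(2N)$. By a union bound, we can fix a choice such that, for all $i$,

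$$|f_i(x)|\ge2\varepsilon_1\gamma_i,\qquad\text{where }\varepsilon_1=\frac{\varepsilon}{64n^2N^2}.$$

Live and path edges still have slack zero, and all other edges have slack at least $5\varepsilon/8$. On the set $\{x+\xi:\xi\in T,\ \|\xi\|\le\varepsilon_1\}$, the old history is constant and every listed function has constant sign. Hence the new channels are affine in $\xi$ on this set. Append their linear parts to $A$ as rows, to obtain $A'$.

**Choosing new blocks.** Consider the columns of $A'$ for the live edges not incident to $a$ or $b$. Select a basis of largest volume, remove it, and repeat twice. By Cramer's rule, each remaining column has coefficients in $[-1,1]$ in each of the three bases. These are the new blocks. They contain at most $3nwK$ edges, which the opponent deletes.

Let the player respond, and put $\varepsilon'=\varepsilon_1/n^2$. Raise by $\varepsilon'$ every edge that has just ceased to be live, except the two new path edges. Cancel the effect on $A\xi$ using an old block. The total change lies in $T$ and has norm at most $\varepsilon_1/2$. Since $\varepsilon'\le\varepsilon_1/2$ and $5\varepsilon/8-\varepsilon_1/2\ge\varepsilon'$, the invariants hold for $A'$ and

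$$\varepsilon'=\frac{\varepsilon}{64n^{12}p^4}\ \ge\ \frac{\varepsilon}{n^{13}p^4}.$$

**End of the proof.** Each iteration moves $x$ and $\pi$ by at most $\varepsilon/4$, and the radii decrease geometrically from $1/10$. So (A.1) holds throughout.

After $K$ iterations, put $\delta=\varepsilon/(2n^2)$. Any live slacks in $[0,3\delta]$ can be cancelled on one block by changes of at most $3\varepsilon/4$. This preserves the history. It also leaves slack at least $\varepsilon/4>3\delta$ on every edge that is neither live nor a path edge.

By Lemma A.2, two instances with the same history have distances that differ by $\delta$. On one of them, the error is at least

$$\frac\delta2\ \ge\ \frac{(n^{13}p^4)^{-K}}{40n^2}\ \ge\ (np)^{-16K}.\qquad∎$$
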